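\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{array}

\newtheorem{fact}{Fact}

\newcommand{\SAT}{\textsc{3-CNF-SAT}}
\newcommand{\QBF}{\textsc{3-CNF-QBF}}
\newcommand{\scrabble}{\textsc{Scrabble}}
\newcommand{\scrabblesol}{\textsc{Scrabble-Solitaire}}
\newcommand{\s}[1]{\textup{\texttt{#1}}}

\begin{document}

\title{Scrabble is PSPACE-Complete, One Tile at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lampis, Mitsou and So{\l}tys that
derandomized Scrabble is PSPACE-complete with an alphabet, dictionary and rack
of constant size. The reduction starts directly from quantified boolean
formulas and uses seven symbols, nineteen words of length at most four, and a
rack of one tile.
\end{abstract}

\section{Introduction}\label{introduction}

Scrabble is a board game in which the players draw tiles from a bag and score
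points by arranging them into interlocking words. If the order of the tiles in
the bag is made public, it becomes a game of perfect information, and one can
ask how hard it is to tell who wins from a given position on a large board.

This question was raised by Demaine and Hearn \cite{DH} and settled by Lampis,
Mitsou and So{\l}tys \cite{LMS,LMSj}. They showed that the problem is
PSPACE-complete, and that it remains so when the alphabet, the dictionary and
the rack all have constant size. The purpose of this paper is to give a simpler
proof of this stronger statement.

There are two reductions in \cite{LMS}.\footnote{Our descriptions of the
earlier proofs, and our comparisons with them, are based on the version
\cite{LMS} only.} In the first, the bag presents the variables of a formula and
then its clauses, and each tile bears the name of the gadget in which it has to
be played. The argument is short, but the alphabet grows with the formula. The
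second reduction has twelve symbols and no names. Truth values travel along
horizontal corridors, which are crossed by vertical corridors that count the
false literals of each clause. This is first done with long words, and the
corridors are then folded into zigzags so that a rack of fifteen tiles
suffices.

Our observation is that neither names nor crossings are needed, because the bag
can serve as a clock. We give each literal its own track, and the tracks never
meet. If $q$ tracks are each waiting for an \s{A} and then a \s{B}, the tiles
$\s{A}^q\s{B}^q$ advance all of them by the same amount, whatever the players
do. Hence the tracks arrive together at the row that describes a clause, and
one special tile is enough to test that clause. The board is little more than
the incidence matrix of the formula, with a $2\times4$ pattern for each entry.
Every move places one tile and earns five points, so there is almost no score
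to keep.

Several ingredients are taken from \cite{LMS}: the division of the game into an
assignment and a satisfaction phase, the order in which the bag presents
variables and clauses, the one-point lead of the second player, and the
treatment of passes. The second reduction of \cite{LMS} is also meant to show
that choosing a word is hard when its place is prescribed. We do not revisit
that point, since our players choose only places. The only outside result used
in the proof of our theorem is the PSPACE-completeness of \QBF.

\section{The model - Definitions}\label{model}

We work in the model of \cite{LMS}. Both players see the racks and the order of
the bag, every tile is worth one point, and there are no premium squares. Tiles
cannot be exchanged. Passing is also excluded, although we will see that it
would change nothing.

\begin{definition}
A \emph{Scrabble game} consists of a finite alphabet $\Sigma$, a finite
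dictionary $\Delta\subset\Sigma^*$, a rack size $k$ and an initial position. A
\emph{position} specifies a square board, each cell of which is empty or holds
a tile from $\Sigma$, a \emph{bag} $\sigma\in\Sigma^*$, the rack and the score
of each of the two players, and the player to move.
\end{definition}

A \emph{word on the board} is a maximal run of at least two tiles in a row or a
column, read rightwards or downwards.

\begin{definition}
In a \emph{proper play}, the player to move puts one or more tiles from her
rack on empty cells. The new tiles must all lie in one word on the board, at
least one of them must be adjacent to an old tile, and every word containing a
new tile must belong to $\Delta$. She scores the total length of the words
containing new tiles and refills her rack to $k$ tiles from the front of the
bag, as far as the bag allows. Her opponent moves next.
\end{definition}

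\begin{definition}
The game is \emph{finished} as soon as the bag is empty or the player to move
has no proper play. The player with the higher score, if there is one, is the
\emph{winner}.
\end{definition}

\scrabble\ is the problem of deciding whether player 1 has a winning strategy.
In \scrabblesol\ there is a single player, and we ask whether she can place all
the tiles of her rack and of the bag.

We reduce from \QBF: given a formula
\[
\Phi=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\;
(c_1\wedge\dots\wedge c_m),
\]
where each $c_j$ is a disjunction of at most three literals, decide whether
$\Phi$ is true. This problem is PSPACE-complete \cite{Pap}. By padding, we may
assume that the quantifiers alternate as shown, that $n\ge2$ is even and that
$m\ge1$.

\section{Hardness due to placement of single tiles}\label{hardness}

\begin{theorem}\label{thm:main}
\scrabble\ is PSPACE-complete, even for rack size $k=1$, a fixed alphabet of
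seven symbols and a fixed dictionary of nineteen words of length at most four.
\end{theorem}

Every move fills a cell, so the game tree has polynomial depth and can be
searched in polynomial space. We prove hardness in sections
\ref{sec:initial}--\ref{sec:satisfaction}, after a brief outline.

\subsection{Construction Sketch}\label{sec:sketch}

Each of the $2n$ literals has a track that runs diagonally down the board (see
figure \ref{fig:board}). The game is divided into rounds, first one for each
variable and then one for each clause. The round of $x_i$ opens with a tile
\s{F}, which permanently blocks the track of $x_i$ or that of $\neg x_i$ and so
declares that literal false. The round of $c_j$ opens with a tile \s{T}, which
fits only on an unblocked track of a literal of $c_j$. The remaining tiles of a
round move all unblocked tracks on to the next round.

\subsection{The initial position}\label{sec:initial}

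The alphabet consists of the \emph{letters} \s{A}, \s{B}, \s{T}, \s{F}, the
\emph{digits} \s{0}, \s{1} and the \emph{wall} symbol \s{\#}. The players will
only ever hold letters. The dictionary is given in table \ref{dictionary}.

\begin{table}
\centering
\begin{tabular}{|l|l|}
\hline
Words & Role\\
\hline\hline
\s{B0A}, \s{B1A}, \s{B1T}, \s{B1F}, \s{A0B}, \s{T0B}
 & \emph{Step words}: they extend a track.\\
\hline
\s{B0}, \s{B1}, \s{A0}, \s{T0}, \s{F0}
 & \emph{End words}: they appear at its last tile.\\
\hline
\s{0\#}, \s{1\#}, \s{\#0\#}, \s{\#1\#}, \s{\#0\#\#}, \s{\#1\#\#},
\s{\#\#}, \s{\#\#\#}
 & \emph{Wall words}: they are never played.\\
\hline
\end{tabular}
\smallskip
\caption{The dictionary $\Delta$.}\label{dictionary}
\end{table}

List the literals as $\ell_1,\dots,\ell_{2n}$ and let $N=n+m$. Put
$S_i=\{x_i,\neg x_i\}$ for $i\le n$, and let $S_{n+j}$ be the set of literals
of $c_j$. Let the digit $e_{t,p}$ be \s{1} if $\ell_p\in S_t$ and \s{0}
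otherwise.

The board has side $2N+8n+4$, with rows numbered from the top. For each
$1\le t\le N$ and $1\le p\le 2n$ it contains the \emph{brick}
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}
\hline
\;b_{t,p}\; & \;e_{t,p}\; & \;a_{t,p}\; & \phantom{\;a_{t,p}\;}\\
\hline
 & \s{\#} & \s{0} & \s{\#}\\
\hline
\end{array}
\]
with its upper left corner in row $2t$ and column $2t+4p$. Here $b_{t,p}$ and
$a_{t,p}$ are names of cells. Each $b_{1,p}$ holds a \s{B}, and the other named
cells are empty. To make the board connected we add a \emph{base}: for each
$1\le p<2n$, the word \s{\#\#\#} in row $2N+2$, starting in column $2N+4p+3$.
There are no other tiles.

\emph{Track} $p$ is the sequence of cells
\[
b_{1,p},\ a_{1,p},\ b_{2,p},\ a_{2,p},\ \dots,\ b_{N,p},\ a_{N,p}.
\]
Since $b_{t+1,p}$ lies two cells below $a_{t,p}$, the track goes alternately
right and down, and it jumps over one digit at each step.

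\begin{figure}[t]
\centering
\begin{minipage}{0.8\textwidth}
\small
\begin{verbatim}
B 1 _ . B 1 _ . B 0 _ . B 0 _ . . . . . . .    x1
. # 0 # . # 0 # . # 0 # . # 0 # . . . . . .
. . _ 0 _ . _ 0 _ . _ 1 _ . _ 1 _ . . . . .    x2
. . . # 0 # . # 0 # . # 0 # . # 0 # . . . .
. . . . _ 1 _ . _ 0 _ . _ 1 _ . _ 0 _ . . .    c1
. . . . . # 0 # . # 0 # . # 0 # . # 0 # . .
. . . . . . _ 1 _ . _ 0 _ . _ 0 _ . _ 1 _ .    c2
. . . . . . . # 0 # . # 0 # . # 0 # . # 0 #
. . . . . . . . . # # # . # # # . # # # . .


B 1 A . B 1 F . B 0 A . B 0 A . . . . . . .    x1
. # 0 # . # 0 # . # 0 # . # 0 # . . . . . .
. . B 0 A . _ 0 _ . B 1 F . B 1 A . . . . .    x2
. . . # 0 # . # 0 # . # 0 # . # 0 # . . . .
. . . . B 1 T . _ 0 _ . _ 1 _ . B 0 A . . .    c1
. . . . . # 0 # . # 0 # . # 0 # . # 0 # . .
. . . . . . B 1 _ . _ 0 _ . _ 0 _ . B 1 T .    c2
. . . . . . . # 0 # . # 0 # . # 0 # . # 0 #
. . . . . . . . . # # # . # # # . # # # . .
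\end{verbatim}
\end{minipage}
\caption{The whole construction for
$\exists x_1\forall x_2\,(x_1\vee x_2)\wedge(x_1\vee\neg x_2)$. From left to
right, the tracks belong to $x_1,\neg x_1,x_2,\neg x_2$. Underscores are empty
track cells and dots are other empty cells. Top: the initial board. Bottom: the
end of a game in which $x_1$ was set to true and $x_2$ to false.}
\label{fig:board}
\end{figure}

The tiles will be played in the order
\[
w=w_1\cdots w_L=
\prod_{i=1}^{n}\bigl(\s{F}\,\s{A}^{2n-i}\,\s{B}^{2n-i}\bigr)\;
\bigl(\s{T}\,\s{A}^{n-1}\,\s{B}^{n}\bigr)^{m-1}\;\s{T}.
\]
Cutting $w$ before each \s{F} and each \s{T} divides it into \emph{rounds}
$1,\dots,N$. To complete the initial position:
\begin{itemize}
\item player 1 holds $w_1$ and player 2 holds $w_2$;
\item the bag is $w_3\cdots w_L$, followed by two spare copies of \s{F};
\item player 1 has $0$ points, player 2 has $1$ point, and player 1 moves
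first.
\end{itemize}
Thus move $h$ has to use the tile $w_h$. The bag starts with $L$ tiles, so it
runs out exactly after move $L$ and the spare tiles are never played. The
position can clearly be computed in polynomial time.

\subsection{The proper plays}\label{sec:plays}

\begin{fact}\label{fact:cells}
Tiles can be played only in cells of the tracks.
\end{fact}

\begin{proof}
In the dictionary, a letter stands next to digits only, and it never shares a
word with \s{\#}. So a new tile must be adjacent to a digit, and the word
through the two must not contain \s{\#}. The upper digit of a brick has a
\s{\#} below it, which leaves only its horizontal neighbors $b_{t,p}$ and
$a_{t,p}$. The lower digit has a \s{\#} on each side, which leaves only
$a_{t,p}$ and the cell below the digit. That cell is $b_{t+1,p}$ if $t<N$. If
$t=N$, it touches the base and cannot be used. \qed
\end{proof}

\begin{fact}\label{fact:step}
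A letter $X$ can be played in an empty cell of a track if and only if the
previous cell of the track holds a letter $Y$ such that $YdX$ is a step word,
where $d$ is the digit between the two cells. Every move scores five points.
\end{fact}

\begin{proof}
An empty track cell is adjacent to the digit $d$ before it and to a digit $d'$
after it, one in its row and one in its column. Its other two neighbors stay
empty by Fact \ref{fact:cells}, as do the cells above and to the left of
$b_{1,p}$. So the word formed through $d$ is $YdX$ if the previous track cell
holds $Y$, and $dX$ if that cell is empty. Since $dX\notin\Delta$, the condition
is necessary.

It follows that each track is filled in order. Moreover, it starts with \s{B},
so the step words put \s{B} in its $b$-cells and \s{A}, \s{T} or \s{F} in its
$a$-cells. Now suppose that the condition holds. The cell beyond $d'$ is empty,
so the second word formed is $Xd'$. This is an end word, because the digit
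after an $a$-cell is always \s{0}. The play is therefore proper, and it scores
$3+2$ points. \qed
\end{proof}

Call a track \emph{live} if it contains no \s{F}. No step word begins with
\s{F}, so only live tracks can be extended, and each \s{F} played reduces their
number by one.

\begin{fact}\label{fact:round}
Suppose that the game reaches round $t$. The first tile of the round can be
played on track $p$ if and only if this track is live and $\ell_p\in S_t$. The
other tiles of the round can always be played.
\end{fact}

\begin{proof}
We show at the same time, by induction, that when round $t$ begins the last
tile of every live track $p$ is a \s{B} in $b_{t,p}$. This holds for $t=1$.

The round opens with \s{F} or \s{T}. The only step words ending in these
letters are \s{B1F} and \s{B1T}, so the tile fits exactly on the live tracks
with $e_{t,p}=\s{1}$.

Suppose that it has been played and that $t<N$. If it was an \s{F}, there are
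now $2n-t$ live tracks, all ending in \s{B}. If it was a \s{T}, there are $n$
live tracks, one ending in \s{T} and $n-1$ in \s{B}. In both cases the rest of
the round consists of one \s{A} for each live track ending in \s{B}, followed
by one \s{B} for each live track. An \s{A} fits exactly on the tracks that
currently end in \s{B}, so each of them receives one \s{A}. A \s{B} fits
exactly on the tracks that currently end in \s{A} or \s{T}, so each live track
$p$ then receives one \s{B}, in $b_{t+1,p}$. \qed
\end{proof}

\subsection{Assignment Phase}\label{sec:assignment}

Rounds $1,\dots,n$ have odd length. Hence the \s{F} of round $i$ belongs to
player 1 when $i$ is odd and to player 2 when $i$ is even. The sets
$S_1,\dots,S_n$ are disjoint, so by Fact \ref{fact:round} the tracks of $x_i$
and $\neg x_i$ are both still live at this point, and the owner of the \s{F}
blocks whichever of the two she likes. We regard the surviving literal as true.

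The players thus choose values for $x_1,\dots,x_n$ in this order, player 1 for
the existential variables and player 2 for the universal ones. For the rest of
the game, the live tracks are those of the true literals.

\subsection{Satisfaction Phase}\label{sec:satisfaction}

Since $n$ is even, player 1 opens round $n+1$. Rounds $n+1,\dots,N-1$ have the
even length $2n$, so every \s{T} belongs to player 1. By Fact \ref{fact:round},
she can play the \s{T} of round $n+j$ exactly when $c_j$ contains a true
literal, and no other tile can leave a player without a move.

If the chosen assignment satisfies all the clauses, the game runs until player
1 places the final \s{T}. She has then made one more move than her opponent and
wins by $5-1=4$ points. Otherwise the game stops, on her turn, at the first
unsatisfied clause. The players have then made equally many moves, and player 2
wins by one point.

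So player 1 has a winning strategy if and only if $\Phi$ is true. This proves
Theorem \ref{thm:main}. \qed

\subsection{Legality of the board and variants}\label{sec:variants}

The model allows any initial board, but ours is a legal Scrabble board: it is
connected and all of its words are in $\Delta$. In fact it can be grown from a
single tile by proper plays, which is the reason for including the wall words.
For each $p$, the tiles of the bricks $(1,p),\dots,(N,p)$ form a staircase. Lay
the staircases from right to left, each one tile by tile from its lower end,
and between two staircases lay the connecting base word from right to left.
Only wall words, \s{B0} and \s{B1} are formed along the way.

Suppose next that passing is allowed, and that a fixed number of consecutive
passes ends the game. The argument of \cite{LMS} applies. In our game the
player to move is always behind, by one point or by four. The player who wins
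without passes can therefore answer each pass with a pass. Either the game ends
while she is ahead, or her opponent is back in the same position.

Any larger fixed rack, such as the usual $k=7$, can be obtained with one more
symbol. Following \cite{LMS}, take a symbol \s{@} that occurs in no word, and
add $k-1$ copies of it to each rack. They stay there and affect nothing.

Finally, we recover the result of \cite{LMS} on the one-player game.

\begin{corollary}
\scrabblesol\ is NP-complete for the alphabet, dictionary and rack size of
Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
A sequence of moves is a certificate of polynomial size. For hardness, take an
instance of the NP-complete problem \SAT\ \cite{Pap}, build the same board, and
give the player the rack $w_1$ and the bag $w_2\cdots w_L$. She chooses all the
truth values herself. By Fact \ref{fact:round}, she places all the tiles if and
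only if these values satisfy every clause. \qed
\end{proof}

\section{Conclusions}\label{conclusions}

Derandomized Scrabble is PSPACE-complete with a small fixed dictionary, even
when each player holds a single tile. The proof rests on one counting argument:
the bag supplies just enough tiles to keep all live tracks level, so the tracks
never have to exchange information on the board.

Lampis, Mitsou and So{\l}tys \cite{LMS} asked how small the constants in their
theorem can be made. For the rack the answer is one. We do not know the answer
for the alphabet or for the dictionary. In particular, our clock depends on
alternating two different letters, and it says nothing about their question of
whether the game is hard over an alphabet of one symbol.

\end{document}
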